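\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}

\title{The Price of a Misspecified Mat\'ern Kernel in Stratified Greedy Design: Sharp Exponents in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy selection by Gaussian process information gain is within a factor of two of optimal under a partition matroid, provided the kernel is right. \citet{pourhabib} bounds the damage done by a wrong kernel through a spectral ratio that is exponential in the dimension, and finds the bound vacuous on real pools. We determine how far the guarantee can be improved when the surrogate and the truth are unit-variance Mat\'ern kernels on $\R^d$. At smoothness $\nu$, dividing the length scale by $\rho\ge1$ multiplies the information gain of any design, under any query-dependent noise, by at most $\rho^\theta$ with $\theta=2\nu d/(2\nu+d)$, and this constant is optimal. If the smoothness is right and the surrogate length scale is $\rho$ times too short, the worst-case approximation factor of greedy lies between $\rho^\theta$ and $1+\rho^\theta$. If it is $\rho$ times too long, the factor has order $\rho^\theta$, up to a logarithm when $\nu$ is an integer. Both factors stay bounded as $d$ grows. When the smoothness is wrong, no constant factor is possible. For surrogate smoothness $\nu$, true smoothness $\mu>\nu$, a fixed noise floor and budget $B\to\infty$, the worst-case factor has order exactly $(B/\log B)^\gamma$, where $\gamma=(1-\nu/\mu)\,d/(2\nu+d)$. With the two kernels exchanged, the same holds up to a logarithm. The upper bounds come from a dilation inequality for log-determinants, and the lower bounds from explicit pools.
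\end{abstract}

\section{Introduction}

An experimenter who chooses observations by their information gain has to name a covariance kernel first, and the kernel is usually wrong. \citet{pourhabib} meets this difficulty in choosing which text-to-SQL queries to annotate. The algorithm proposed there, SHARP, picks queries greedily under a Mat\'ern surrogate, with query-dependent noise and at most one query per stratum. Its guarantee is half the true optimum minus a penalty at every step. On the pools studied there, a factor of two in the length scale already makes the guarantee negative, and a smoother truth violates its hypothesis. This leaves open whether the fault lies with the analysis or with the algorithm.

The answer depends on which parameter is wrong. For the length scale, the fault lies with the analysis. The exponent $2\nu+d$ of the spectral ratio can be replaced by $2\nu d/(2\nu+d)$, which is smaller than both $2\nu$ and $d$, and we construct pools showing that it cannot be lowered further. For the smoothness, the fault lies with the algorithm. Even with a fixed noise floor, greedy can fall short of the optimum by a power of the budget, and we find that power for every pair of Mat\'ern kernels of different smoothness. This includes the case of a surrogate rougher than the truth, which is the one \citet{pourhabib} adopts.

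Both upper bounds rest on one inequality. Stretching a smooth, symmetric, unimodal spectral density along an axis, without changing its height, increases the information gain of every design at most in proportion to the stretch. The inequality lets us dilate one spectral density before comparing it with another, and the best dilation gives the exact exponents.

\section{Problem Formulation}

\subsection{Designs and Information Gain}

A \emph{query} $x$ has a location in $\R^d$, also written $x$, and a noise variance $\sigma^2(x)>0$. A \emph{design} $S$ is a finite set of queries, which may share locations. Its total precision is $N(S)=\sum_{x\in S}1/\sigma^2(x)$. Each query observes a Gaussian process $f$ with kernel $\K$ through independent Gaussian noise. The information gain and its increments are
\[
F_\K(S)=\tfrac12\log\det\big(I+\Lambda_S^{-1}\Sigma_{SS}\big),\qquad
\Delta F_\K(x\mid S)=\tfrac12\log\Big(1+\frac{P_\K(x\mid S)}{\sigma^2(x)}\Big).
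\]
Here $\Sigma_{SS}$ is the kernel matrix, $\Lambda_S$ is the diagonal matrix of noise variances, and $P_\K(x\mid S)$ is the posterior variance of $f(x)$. The function $F_\K$ is monotone and submodular \citep[Lemmas 1 and 2]{pourhabib}.

The unit-variance Mat\'ern kernel with smoothness $\nu\in(0,\infty)$ and length scale $\ell$ is $\K_{\nu,\ell}(y)=\int e^{i\omega\cdot y}W(\omega)\,d\omega$, where
\begin{equation}\label{eq:matern}
W(\omega)=\frac{\Gamma(m)}{\pi^{d/2}\Gamma(\nu)}\,\alpha^{2\nu}(\alpha^2+|\omega|^2)^{-m},\qquad m=\nu+\frac d2,\quad \alpha=\frac{\sqrt{2\nu}}{\ell}.
\end{equation}
We write $F_{\nu,\ell}$ for its information gain. With $\mu>\nu$ denoting a second smoothness, our exponents are
\[
\beta=\frac{d}{2\nu+d},\qquad \theta=2\nu\beta=d(1-\beta),\qquad \gamma=\beta\Big(1-\frac\nu\mu\Big).
\]

\subsection{The Greedy Algorithm and Its Worst-Case Loss}

An \emph{instance} is a finite pool of queries, a partition of the pool into non-empty strata, and a budget $B\ge1$ no larger than the number of strata. A set is feasible if it has at most $B$ queries and at most one from each stratum. SHARP runs for $B$ steps under a surrogate kernel $\Phi$. At each step it adds, from the strata not yet used, a query with the largest $\Delta F_\Phi$.

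Let $G$ be the output, let $F^*$ be the information gain under the true kernel $\K^*$, and let $OPT$ be the maximum of $F^*$ over feasible sets. The \emph{loss} is $OPT/F^*(G)$. We write $L(\Phi,\K^*)$ for its supremum over all instances in $\R^d$. Given a noise floor $\sigma^2_{\min}>0$, we write $L_B(\Phi,\K^*)$ for the supremum over instances with budget at most $B$ and all noise variances at least $\sigma^2_{\min}$. When $\Phi=\K^*$ the loss is at most $2$ \citep{fisher}. All of our bounds hold however ties are broken, and the lower bounds hold on pools with distinct locations.

\section{Theoretical Results}

We first compare two kernels on a fixed design, and then show that greedy can be made to pay for the difference. Proofs are in Appendix~\ref{app:proofs}.

\subsection{Comparing Kernels on a Fixed Design}

Fix a design $S=\{x_1,\dots,x_n\}$ and let $e(\omega)=\big(e^{i\omega\cdot x_j}/\sigma(x_j)\big)_{j\le n}$. For any integrable $W\ge0$, put
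\[
M(W)=I+\int W(\omega)\,e(\omega)e(\omega)^*\,d\omega,\qquad J(W)=\tfrac12\log\det M(W).
\]
If $W$ is the spectral density of $\K$, then $J(W)=F_\K(S)$.

\begin{theorem}[Spectral Dilation Inequality]\label{thm:dilation}
Let $W\ge0$ be integrable and continuously differentiable. Suppose that, in each coordinate separately, $W$ is even and non-increasing in the absolute value of that coordinate. Then for every design and every $R=\mathrm{diag}(r_1,\dots,r_d)$ with all $r_j\ge1$,
\[
J\big(W(R^{-1}\,\cdot)\big)\le r_1\cdots r_d\,J(W).
\]
\end{theorem}

On a large, fine grid, different frequencies are learned independently and the two sides agree in the limit. The theorem says that no arrangement of points and no pattern of noise profits more from extra bandwidth than such a grid does. We also need a simpler comparison for a single step.

\begin{lemma}[Marginal Gains under a Change of Length Scale]\label{lem:marginal}
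For every $\rho\ge1$, design $S$ and query $x\notin S$,
\[
\Delta F_{\nu,\ell}(x\mid S)\le\Delta F_{\nu,\ell/\rho}(x\mid S)\le\rho^{2\nu}\Delta F_{\nu,\ell}(x\mid S).
\]
\end{lemma}

\begin{theorem}[Exact Scaling Law]\label{thm:scaling}
For every $\rho\ge1$ and every design $S$ in $\R^d$,
\[
F_{\nu,\ell}(S)\le F_{\nu,\ell/\rho}(S)\le\rho^{\theta}F_{\nu,\ell}(S).
\]
For all $\nu,\ell,d,\rho$, the constants $1$ and $\rho^\theta$ are optimal, even among homoscedastic designs.
\end{theorem}

\begin{theorem}[Interpolation between Smoothness Levels]\label{thm:interp}
Let $\nu<\mu$ and $\ell,\ell'>0$. There is a constant $C=C(\nu,\mu,\ell/\ell')$, independent of $d$, such that for every design $S$ in $\R^d$,
\[
C^{-1}F_{\mu,\ell'}(S)\le F_{\nu,\ell}(S)\le C\,F_{\mu,\ell'}(S)^{1-\gamma}N(S)^{\gamma}.
\]
\end{theorem}

\paragraph{Relation to earlier inequalities.} Work on Bayesian optimization bounds the \emph{maximum} information gain over a domain. \citet{ziomek} use such a bound with length-scale dependence $\ell^{-d}$. \citet{janz} establish the sharp rate $n^\beta$ for $n$ points in a cube. \citet[Eq.~(10)]{wang} proves the bound $C[\log(e+n)+(nr^{2\nu})^\beta]$ on a ball of radius $r$, in which the exponent $\theta$ is already visible. These results bound each kernel separately, so they do not control the ratio of two information gains on a given design, which is what a greedy guarantee needs.

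The proof of Theorem~\ref{thm:dilation} combines submodularity with translation invariance in the frequency variable. \citet{kay} use the same two properties to show that mean entropy decreases along growing boxes, and they leave the case of discs open. Our spectral densities have round level sets, so for our functional we need a further step, which shortens all parallel chords at once. The convolution argument in Lemma~\ref{lem:marginal} follows one that \citet{hlt} apply to the exponential kernel on the line.

\subsection{Worst-Case Loss: A Misspecified Length Scale}

\begin{theorem}[Price of a Wrong Length Scale]\label{thm:length}
Let $\K^*=\K_{\nu,\ell}$ and $\rho\ge1$.
\begin{enumerate}
\item[(i)] If $\Phi=\K_{\nu,\ell/\rho}$, then
\[
\rho^\theta<(1+\rho^d)^{\theta/d}\le L(\Phi,\K^*)\le1+\rho^\theta.
\]
\item[(ii)] If $\Phi=\K_{\nu,\rho\ell}$, then $L(\Phi,\K^*)\le\min\{2\rho^\theta,\,1+\rho^{2\nu}\}$. Moreover, there is $c=c(\nu,d)>0$ such that $L(\Phi,\K^*)\ge c\rho^\theta$ if $\nu$ is not an integer, and $L(\Phi,\K^*)\ge c\rho^\theta/(1+\log\rho)$ if it is.
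\end{enumerate}
\end{theorem}

Part (i) determines the worst case to within an additive $1$. Both lower bounds use \emph{decoys}, queries so remote that the two kernels agree on their value. In part (i), the surrogate overrates a dense grid, and greedy takes the grid when it should take the decoys. In part (ii), a few precise observations persuade the surrogate that a region is already known. Greedy then takes decoys and misses grids placed at many scales around those observations.

\subsection{Worst-Case Loss: A Misspecified Smoothness}

\begin{theorem}[Price of a Wrong Smoothness]\label{thm:smooth}
Fix $d$, $\nu<\mu$, length scales $\ell,\ell'$ and a noise floor $\sigma^2_{\min}$. There are $c,C>0$, with $C$ independent of $d$, such that for all sufficiently large $B$:
\begin{enumerate}
\item[(i)] if $\Phi=\K_{\nu,\ell}$ and $\K^*=\K_{\mu,\ell'}$, then
\[
c\,(B/\log B)^\gamma\le L_B(\Phi,\K^*)\le C\,(B/\log B)^\gamma;
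\]
\item[(ii)] if $\Phi=\K_{\mu,\ell'}$ and $\K^*=\K_{\nu,\ell}$, then
\[
c\,B^\gamma/\log B\le L_B(\Phi,\K^*)\le C\,(B/\log B)^\gamma.
\]
\end{enumerate}
\end{theorem}

Choosing a rough surrogate therefore gives no constant-factor protection. On the pool built for part (i), greedy collects $O(\log B)$ nats, while the optimum has order $B^\gamma(\log B)^{1-\gamma}$. Both quantities are $o(B)$, so a guarantee that subtracts a fixed penalty at each step cannot detect the failure.

\paragraph{Relation to \citet{pourhabib}.} We take the model and the algorithm from that paper, and like it we use the exchange argument of \citet{fisher}. Its Theorem~3 states $F^*(G)\ge\frac12(OPT-B\eta)$, with $\eta$ obtained by comparing spectral densities frequency by frequency. There are three differences. (i)~For a wrong length scale, that comparison gives $\eta=\frac12\log\rho^{2\nu+d}$, or the multiplicative bound $1+\rho^{2\nu+d}$. Theorem~\ref{thm:length} replaces the exponent by the optimal one. (ii)~For a wrong smoothness, it needs a rough surrogate and a residual below the noise floor. Theorem~\ref{thm:smooth} needs neither. (iii)~It gives no lower bound on the loss.

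\paragraph{Numerical values.} Appendix~C of \citet{pourhabib} considers a Mat\'ern-$1/2$ surrogate with $d=30$ and $B=5$. When the true length scale is twice or half the assumed one, it reports $B\eta=53.7$ nats against an objective below $9$ nats. In both cases Theorem~\ref{thm:length} certifies one third of the optimum, in every dimension and at every budget. (The first greedy step alone certifies a fraction $1/B$.) For its Mat\'ern-$3/2$ and Mat\'ern-$5/2$ truths, the exponent $\gamma$ is $20/31$ and $24/31$.

\paragraph{Scope of the argument.} The lower bounds concern greedy selection with a fixed surrogate on constructed pools. They do not predict its behavior on a particular corpus or its downstream accuracy. Our objective is the unconditioned information gain. If one conditions on an existing bank, as in the experiments of \citet{pourhabib}, Lemma~\ref{lem:marginal} still bounds the loss by $1+\rho^{2\nu}$ in both directions. The figure of one third therefore persists, but we do not claim the exponent $\theta$ in that setting.

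\section{Conclusion}

For stratified greedy design with Mat\'ern kernels, the worst-case loss has exponent $\theta$ in the length-scale error and, when the smoothness is wrong, exponent $\gamma$ in the budget. Two logarithmic gaps remain, in Theorem~\ref{thm:length}(ii) at integer smoothness and in Theorem~\ref{thm:smooth}(ii). We also do not know the exact analogue of Theorem~\ref{thm:scaling} when each coordinate has its own length-scale error.

\appendix

\section{Mathematical Background}

\subsection{Elementary Facts}

For a unit-variance kernel, the bound $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$ and subadditivity give
\begin{equation}\label{eq:basic}
\tfrac12\log(1+N(S))\le F_\K(S)\le\sum_{x\in S}\tfrac12\log\big(1+1/\sigma^2(x)\big)\le N(S)/2.
\end{equation}
\emph{Splitting} a query into $k$ copies at the same location, each with noise variance $k\sigma^2(x)$, changes neither the information gain nor any posterior variance, because the mean of the copies is a sufficient statistic.

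The posterior variance is the least mean squared error of a linear predictor. For a kernel with spectral density $W$, this reads
\begin{equation}\label{eq:power}
P_\K(x\mid S)=\min_{w\in\mathbb C^n}\ \int\Big|1-\sum_jw_je^{i\omega\cdot(x_j-x)}\Big|^2W(\omega)\,d\omega+\sum_j\sigma^2(x_j)|w_j|^2.
\end{equation}
Allowing complex weights does not lower the minimum, since the kernel is real.

\subsection{The Spectral Functional}

Put $g_W(\omega)=\frac12e(\omega)^*M(W)^{-1}e(\omega)$, which lies in $[0,N(S)/2]$. For integrable $V,W\ge0$ the following hold.
\begin{enumerate}
\item[(J1)] If $V\le W$, then $M(V)\preceq M(W)$, so $J(V)\le J(W)$ and $g_V\ge g_W$.
\item[(J2)] By concavity of $\log\det$, we have $J(V)\le J(W)+\int(V-W)g_W$, and $J(aW)\le aJ(W)$ for $a\ge1$.
\item[(J3)] If $V=W(\cdot+\xi)$, then $g_V=g_W(\cdot+\xi)$. Indeed, the unitary matrix $D=\mathrm{diag}(e^{i\xi\cdot x_j})$ satisfies $e(\omega+\xi)=De(\omega)$ and $M(V)=D^*M(W)D$.
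\end{enumerate}

\subsection{Classical Results}

Writing the power in \eqref{eq:matern} as a gamma integral gives
\begin{equation}\label{eq:mixture}
W(\omega)=\mathbb E\big[(U/\pi)^{d/2}e^{-U|\omega|^2}\big],\qquad \K_{\nu,\ell}(y)=\mathbb E\,e^{-|y|^2/(4U)},
\end{equation}
where $U$ has the gamma law with shape $\nu$ and rate $\alpha^2$. We use three published theorems.

\emph{Self-decomposability} \citep{halgreen}. If $T$ has an inverse gamma law and $\lambda\ge1$, then $\lambda T$ has the law of $T+T'$ for some $T'\ge0$ independent of $T$.

\emph{Szeg\H{o}'s limit theorem} \citep[in several variables,][]{tyrt}. Let $\phi>0$ be continuous on the $d$-torus, with Fourier coefficients $\hat\phi$. Then $k^{-d}\log\det[\hat\phi(i-j)]_{i,j\in\{1,\dots,k\}^d}$ tends to the mean of $\log\phi$ as $k\to\infty$.

\emph{Interpolation of weights} \citep{steinweiss}. If a linear map has norm at most $C$ from $L^2(a_i)$ to $L^2(b_i)$ for $i=0,1$, then it has norm at most $C$ from $L^2(a_0^{1-s}a_1^s)$ to $L^2(b_0^{1-s}b_1^s)$ for $0\le s\le1$.

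\section{Proofs of Main Results}\label{app:proofs}

\subsection{The Comparison Inequalities}

\begin{proof}[Proof of Theorem~\ref{thm:dilation}]
Stretching one coordinate preserves the hypotheses, so it suffices to treat the first coordinate. Write $\omega=(t,\zeta)$ with $t\in\R$.

\emph{Step 1: an infinitesimal inequality.} We show that
\begin{equation}\label{eq:virial}
\int|t\,\partial_tW|\,g_W\le J(W).
\end{equation}
For $s\ge0$ let $W_s(t,\zeta)=W(|t|+s,\zeta)$. This removes a central slab of width $2s$ and closes the gap. Since $|t\pm s|\le|t|+s$, the function $W_s$ lies below both translates $W(t\pm s,\zeta)$. By (J1) and (J3),
\[
g_{W_s}(t,\zeta)\ge g_W(t\pm s,\zeta)\qquad\text{for both signs.}
\]
Let $\varepsilon>0$. Apply (J2), use the plus sign on $t>0$ and the minus sign on $t<0$, and substitute $t\pm s$ for $t$ on the two half-spaces:
\begin{align*}
J(W_s)-J(W_{s+\varepsilon})&\ge\int(W_s-W_{s+\varepsilon})\,g_{W_s}\\
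&\ge\int_{|t|>s}\big[W(|t|,\zeta)-W(|t|+\varepsilon,\zeta)\big]g_W(t,\zeta)\,dt\,d\zeta.
\end{align*}
Sum over $s=0,\varepsilon,2\varepsilon,\dots$. The left side telescopes to at most $J(W)$, because $W_0=W$ and $J\ge0$. On the right, each $t$ is counted at least $|t|/\varepsilon$ times. Hence
\[
J(W)\ge\int|t|\,\frac{W(|t|,\zeta)-W(|t|+\varepsilon,\zeta)}{\varepsilon}\,g_W(t,\zeta)\,dt\,d\zeta.
\]
The integrand is non-negative, and Fatou's lemma gives \eqref{eq:virial} as $\varepsilon\to0$.

\emph{Step 2: integration.} Let $V=|t\,\partial_tW|$, so that $\int V=\int W<\infty$ by integration by parts. Put $W^{(r)}(t,\zeta)=W(t/r,\zeta)$ and define $V^{(r)}$ likewise. Then
\[
r\,\partial_rW^{(r)}=V^{(r)}=|t\,\partial_tW^{(r)}|,
\]
and $r\mapsto V^{(r)}$ is continuous in $L^1$. Thus $j(r)=J(W^{(r)})$ is differentiable, and $rj'(r)=\int V^{(r)}g_{W^{(r)}}$. By \eqref{eq:virial} applied to $W^{(r)}$, this is at most $j(r)$. So $j(r)/r$ is non-increasing.
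\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:marginal}]
Let $W$ and $W_\rho=\rho^{-d}W(\cdot/\rho)$ be the spectral densities at length scales $\ell$ and $\ell/\rho$, and let $P$ and $P_\rho$ be the two posterior variances. Apply self-decomposability to $T=1/(4U)$ in \eqref{eq:mixture}, with $\lambda=\rho^2$. This gives $\K_{\nu,\ell/\rho}(y)=\K_{\nu,\ell}(y)\,\mathbb Ee^{-T'|y|^2}$. The last factor is the characteristic function of a random vector $\xi$, so $W_\rho=\mathbb E\,W(\cdot-\xi)$.

The objective in \eqref{eq:power} for $W_\rho$ at weights $w_j$ is therefore the expectation of the objective for $W$ at the weights $w_je^{i\xi\cdot(x_j-x)}$. Hence $P_\rho\ge P$. Also $W_\rho\le\rho^{2\nu}W$ by \eqref{eq:matern}, so $P_\rho\le\rho^{2\nu}P$ by \eqref{eq:power}. Finally, $\log(1+az)\le a\log(1+z)$ for $a\ge1$ and $z\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scaling}]
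\emph{The inequalities.} The left one follows by summing Lemma~\ref{lem:marginal}. For the right one, \eqref{eq:matern} gives $W(\lambda\xi)\ge\lambda^{-2m}W(\xi)$ for $\lambda\ge1$. Take $\lambda=\rho^\beta$, so that $\lambda^{2m}=\rho^d$, and take $\xi=\omega/\rho$. Then
\[
W_\rho(\omega)=\rho^{-d}W(\omega/\rho)\le W(\omega/\rho^{1-\beta}).
\]
By (J1) and Theorem~\ref{thm:dilation}, $J(W_\rho)\le\rho^{d(1-\beta)}J(W)=\rho^\theta J(W)$.

\emph{Optimality.} A single query attains the constant $1$. For the other constant, let $h>0$ and $Q=[-\pi/h,\pi/h]^d$. Let $S_v$ be the grid $h\{1,\dots,k\}^d$ with noise variance $|Q|/v$ at each point. The matrix $I+\Lambda^{-1}\Sigma$ is Toeplitz, with the continuous symbol $\phi=1+v\sum_{z\in\mathbb Z^d}W(\cdot+2\pi z/h)$ on $Q$. By Szeg\H{o}'s theorem, $2|Q|k^{-d}F_{\nu,\ell}(S_v)\to\int_Q\log\phi$ as $k\to\infty$.

Since $\log(1+z)$ is increasing and subadditive, this limit lies between $\int_Q\log(1+vW)$ and $\psi(v):=\int_{\R^d}\log(1+vW)$. The same argument applies to $W_\rho$. Letting $k\to\infty$ and then $h\to0$, we obtain
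\begin{equation}\label{eq:grid}
2|Q|k^{-d}F_{\nu,\ell}(S_v)\to\psi(v),\qquad 2|Q|k^{-d}F_{\nu,\ell/\rho}(S_v)\to\rho^d\psi(v/\rho^d).
\end{equation}
Write $W=b(\alpha^2+|\omega|^2)^{-m}$ and substitute $\omega=v^{1/(2m)}\xi$. By monotone convergence, as $v\to\infty$,
\begin{equation}\label{eq:psi}
v^{-\beta}\psi(v)\to\int\log(1+b|\xi|^{-2m})\,d\xi\in(0,\infty).
\end{equation}
The ratio of the two limits in \eqref{eq:grid} therefore tends to $\rho^{d-d\beta}=\rho^\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interp}]
By Theorem~\ref{thm:scaling}, changing a length scale by a fixed factor changes the information gain by a factor bounded independently of $d$. After rescaling the design, we may thus choose the two values of $\alpha$ freely. Let $W$ and $V$ be the spectral densities of smoothness $\nu$ and $\mu$.

\emph{Left inequality.} Take $\alpha=1$ for $W$ and $\alpha=2$ for $V$. The ratio of the two gamma densities in \eqref{eq:mixture} is a constant times $u^{\mu-\nu}e^{-3u}$, which is bounded and does not involve $d$. So $V\le CW$, and (J1) and (J2) apply.

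\emph{Right inequality.} Take $\alpha=1$ for both, and put $s=\mu-\nu$ and $m'=m+s$. For $T\ge1$ let $r^2=T^{s/m'}$ and $A=(1+m')/(m')^{m/m'}\ge1$. We claim that
\[
1+y/r^2\le A(1+y)^{m/m'}\qquad\text{for }0\le y\le m'T.
\]
The left side is affine and the right side is concave, so it suffices to check the endpoints. The case $y=0$ is clear. At $y=m'T$ the left side is $1+m'T^{m/m'}\le A(m'T)^{m/m'}$.

Raise the claim to the power $m'$, and note that $A^{m'}\le e\,(m')^s$. This gives
\[
W(\omega)\le C_1V(\omega/r)\quad\text{for }|\omega|^2\le m'T,\qquad C_1=\max\Big\{1,\ e\,(m')^s\,\frac{\Gamma(m)\Gamma(\mu)}{\Gamma(m')\Gamma(\nu)}\Big\}.
\]
Outside this ball, polar coordinates and $(1+|\omega|^2)^{-m}\le|\omega|^{-2m}$ give
\[
\int_{|\omega|^2>m'T}W\le C_2T^{-\nu},\qquad C_2=\frac{\Gamma(m)}{\Gamma(d/2)\Gamma(\nu+1)(m')^\nu}.
\]
Both constants are bounded in $d$, because $\Gamma(z+a)/\Gamma(z)\sim z^a$ as $z\to\infty$. By (J1), (J2), the bound $g\le N(S)/2$ and Theorem~\ref{thm:dilation},
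\[
J(W)\le C_1T^{a}J(V)+\tfrac12C_2N(S)\,T^{-\nu},\qquad a=\frac{sd}{2m'}.
\]
For non-empty $S$ choose $T=(N(S)/J(V))^{1/(a+\nu)}$, which is at least $1$ by \eqref{eq:basic}. The result follows, since
\[
\frac a{a+\nu}=\frac{sd}{sd+\nu(2\mu+d)}=\frac{sd}{\mu(2\nu+d)}=\gamma.\qedhere
\]
\end{proof}

\subsection{Building Hard Instances}

We need two local estimates. Their proofs use polynomial reproduction and bump functions, standard tools of scattered data approximation \citep{wendland}.

\begin{lemma}[Local Estimates]\label{lem:local}
Let $\K$ be a Mat\'ern kernel of smoothness $\nu$. There are points $a_1,\dots,a_q\in[0,1]^d$ and constants $C_0\ge1$ and $c_0>0$, depending only on $\K$ and $d$, with the following properties.
\begin{enumerate}
\item[(a)] Let $0<h\le t$, with $t=h$ if $\nu$ is an integer. For every design $T$ and every $x\in[0,t]^d$,
\[
P_\K(x\mid T)\le C_0(t/h)^{2\nu}\Big(h^{2\nu}+\max_iP_\K(ha_i\mid T)\Big).
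\]
\item[(b)] If the queries $x\in S$ are the centers of disjoint open balls of radii $r_x\le1$, then
\[
F_\K(S)\ge\sum_{x\in S}\tfrac12\log\big(1+c_0r_x^{2\nu}/\sigma^2(x)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $k=\lfloor\nu\rfloor$. Choose the $a_i$ unisolvent for polynomials of total degree at most $k$, with Lagrange basis $l_i$, and put $w_i=l_i(x/h)$. Then $\sum_i|w_i|\le C(t/h)^k$. The residual $Z=f(x)-\sum_iw_if(ha_i)$ has variance $\int|E|^2W$, where $E(\omega)=e^{i\omega\cdot x}-\sum_iw_ie^{ih\omega\cdot a_i}$.

For $j\in\{k,k+1\}$, the weights reproduce the Taylor polynomial of degree $j-1$ of $y\mapsto e^{i\omega\cdot y}$ (the zero polynomial if $j=0$). The Taylor remainder is at most $|\omega\cdot y|^j$, so
\[
|E(\omega)|\le C(t|\omega|)^j+C(t/h)^k(h|\omega|)^j\le C'(t|\omega|)^j.
\]
If $t=h$ we also have $|E|\le C$. On $t|\omega|\le1$ use $j=k+1>\nu$. On $t|\omega|>1$ use $j=k<\nu$ when $\nu$ is not an integer, and $|E|\le C$ when it is. Since $W\le C|\omega|^{-2\nu-d}$, we get $\operatorname{Var}Z\le Ct^{2\nu}$. The triangle inequality for posterior standard deviations gives
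\[
P_\K(x\mid T)^{1/2}\le(\operatorname{Var}Z)^{1/2}+\sum_i|w_i|\,P_\K(ha_i\mid T)^{1/2},
\]
and (a) follows because $k\le\nu$.

(b) Let $\varphi$ be smooth and supported in the open unit ball, with $\varphi(0)=1$. For $y\in\mathbb C^S$ put $u_y=\sum_xy_x\varphi((\cdot-x)/r_x)$. The supports are disjoint, so for every integer $j\ge0$,
\[
\int|\hat u_y|^2(1+|\omega|^2)^j\,d\omega\le C_j\sum_x|y_x|^2r_x^{d-2j}.
\]
Interpolation of weights extends this to $j=m$. Hence $\int|\hat u_y|^2/W\le C\sum_x|y_x|^2r_x^{-2\nu}$. For real $w$, Fourier inversion and the Cauchy--Schwarz inequality give
\[
\Big|\sum_xw_xy_x\Big|^2=\Big|\sum_xw_xu_y(x)\Big|^2\le C\Big(\sum_x|y_x|^2r_x^{-2\nu}\Big)\,w^\top\Sigma_{SS}w.
\]
Taking $y_x=r_x^{2\nu}w_x$ shows that $\Sigma_{SS}\succeq c_0\,\mathrm{diag}(r_x^{2\nu})$, which implies (b).
\end{proof}

We record a consequence of (b). Fix a noise variance, and suppose that $t\le1$ and $nt^{2\nu}\ge1$. Then $[0,t]^d$ contains a design $S$ of at most $n$ queries with that noise variance such that
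\begin{equation}\label{eq:packing}
F_{\nu,\ell}(S)\ge c\,(nt^{2\nu})^\beta,
\end{equation}
with $c$ independent of $n$ and $t$. To see this, let $k=\lfloor(nt^{2\nu})^{1/(2\nu+d)}\rfloor$, so that $1\le k^d\le n$. Divide the cube into $k^d$ equal subcubes and put $\lfloor n/k^d\rfloor$ queries at each center. Merge the copies and apply (b) with radii $t/(2k)$. Each of the $k^d$ terms is bounded below, because $nk^{-d}(t/k)^{2\nu}\ge1$.

The next two lemmas turn designs into instances. In both, the output of greedy is forced by finitely many strict inequalities between continuous functions of the locations. Coincident queries can therefore be moved slightly apart, with the same output and an arbitrarily small change in the loss.

\begin{lemma}[An Overrated Design]\label{lem:over}
Let $\Phi,\K^*$ be Mat\'ern kernels and let $S\ne\emptyset$ and $S'$ be disjoint designs. There are instances whose loss exceeds any given number below
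\[
\frac{F_\Phi(S)+F^*(S')}{F^*(S\cup S')}.
\]
If $S'=\emptyset$, they have budget $|S|$ and no noise variance below the smallest one in $S$.
\end{lemma}

\begin{proof}
A tie between the marginal gains of two queries occurs only on a null set of noise variances. After an arbitrarily small increase of the variances, the greedy order $g_1,\dots,g_n$ of $S$ under $\Phi$ is therefore strict. Its gains satisfy $\delta_1\ge\dots\ge\delta_n>0$ and sum to $F_\Phi(S)$.

Put $g_i$ in a stratum with a decoy whose gain on its own is $(1-\varepsilon)\delta_i$. This decoy is noisier than $g_i$. Split the queries of $S'$ into copies whose gains on their own are below $\delta_n$, and give each copy its own stratum. Let the budget be the number of strata.

By submodularity, $g_i$ is the unique best choice at step $i\le n$. After step $n$ only the copies remain, so $F^*(G)=F^*(S\cup S')$. The decoys together with the copies also form a feasible set. As the decoys recede to infinity and from one another, its true value tends to $(1-\varepsilon)F_\Phi(S)+F^*(S')$. Let $\varepsilon\to0$.
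\end{proof}

\begin{lemma}[An Underrated Design]\label{lem:under}
Let $\Phi,\K^*$ be Mat\'ern kernels, let $\Phi$ have smoothness $\nu$, and take $q,C_0$ from Lemma~\ref{lem:local} for $\Phi$. Let $h>0$ and let $n\ge1$ be an integer. Suppose each query $x$ of a design $S$ lies in a cube $[0,t_x]^d$ with $t_x\ge h$, where $t_x=h$ if $\nu$ is an integer, and that $\sigma^2(x)\ge2C_0nt_x^{2\nu}$. Then there is an instance with budget $qn+|S|$ on which
\[
OPT\ge F^*(S),\qquad F^*(G)\le\frac q2\log(1+h^{-2\nu})+5C_0\sum_{x\in S}\frac{t_x^{2\nu}}{\sigma^2(x)}.
\]
Its noise variances are $nh^{2\nu}$ and, for $x\in S$, $\sigma^2(x)$ and $\sigma^2(x)/(10C_0t_x^{2\nu})$.
\end{lemma}

\begin{proof}
At each point $ha_i$ put $n$ \emph{anchor} queries with noise variance $nh^{2\nu}$, each in its own stratum. Put each $x\in S$ in a stratum with a decoy of noise variance $\sigma^2(x)/(10C_0t_x^{2\nu})$. Place the decoys so far out that each has posterior variance at least $1/2$ under $\Phi$, given all other queries. Let the budget be the number of strata. The set $S$ is feasible, so $OPT\ge F^*(S)$.

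Greedy ranks queries by the score $P_\Phi/\sigma^2$. Suppose it holds $T$, the stratum of $x\in S$ is unused, and no remaining anchor scores strictly more than $x$. Write $P=P_\Phi(x\mid T)$. If all anchors at $ha_i$ have been taken, then $P_\Phi(ha_i\mid T)\le h^{2\nu}$. Otherwise,
\[
P_\Phi(ha_i\mid T)\le\frac{nh^{2\nu}P}{\sigma^2(x)}\le\frac{(h/t_x)^{2\nu}P}{2C_0}.
\]
Lemma~\ref{lem:local}(a) now gives $P\le2C_0t_x^{2\nu}+P/2$. So $x$ scores at most $4C_0t_x^{2\nu}/\sigma^2(x)$, while its decoy scores at least $5C_0t_x^{2\nu}/\sigma^2(x)$.

Thus some available query always beats $x$ strictly, and $G$ consists of the anchors and the decoys. Merge the anchors at each location and apply \eqref{eq:basic}.
\end{proof}

\subsection{The Worst-Case Loss}

Let $g_1,\dots,g_B$ be the greedy choices and $G_i=\{g_1,\dots,g_{i-1}\}$. Let $O$ be an optimal set, of size $B$ without loss of generality. Give an element of $O$ the index $i$ if it shares its stratum with $g_i$, and assign the remaining indices arbitrarily. Then $o_i$ is available at step $i$. As in \citet{fisher}, monotonicity and submodularity give
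\begin{equation}\label{eq:exchange}
F^*(O)\le F^*(G)+\sum_i\Delta F^*(o_i\mid G_i),\qquad \sum_i\Delta F_\Phi(o_i\mid G_i)\le F_\Phi(G).
\end{equation}
The first inequality also holds for $F_\Phi$, so $F_\Phi(O)\le2F_\Phi(G)$.

\begin{proof}[Proof of Theorem~\ref{thm:length}]
\emph{Upper bounds.} In case (i), Lemma~\ref{lem:marginal} gives $\Delta F^*\le\Delta F_\Phi$. By \eqref{eq:exchange} and Theorem~\ref{thm:scaling},
\[
F^*(O)\le F^*(G)+F_\Phi(G)\le(1+\rho^\theta)F^*(G).
\]
In case (ii), $\Delta F^*\le\rho^{2\nu}\Delta F_\Phi$ and $F_\Phi\le F^*$, so \eqref{eq:exchange} gives the bound $1+\rho^{2\nu}$. Also
\[
F^*(O)\le\rho^\theta F_\Phi(O)\le2\rho^\theta F_\Phi(G)\le2\rho^\theta F^*(G).
\]

\emph{Lower bound in (i).} Apply Lemma~\ref{lem:over} with $S=S_{\rho^dv}$ and $S'=S_v$, two separate sets of queries on the grid used in \eqref{eq:grid}. Their union is equivalent to $S_{(1+\rho^d)v}$. By \eqref{eq:grid},
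\[
L(\Phi,\K^*)\ge\frac{(\rho^d+1)\,\psi(v)}{\psi((1+\rho^d)v)}.
\]
By \eqref{eq:psi}, the right side tends to $(1+\rho^d)^{1-\beta}=(1+\rho^d)^{\theta/d}$ as $v\to\infty$.

\emph{Lower bound in (ii).} Rescale so that $\Phi=\K_{\nu,1}$ and $\K^*=\K_{\nu,1/\rho}$. Constants now depend only on $\nu$ and $d$. Fix an integer $p\ge1$, with $p=1$ if $\nu$ is an integer. Let
\[
t_j=2^{1-j}/\rho\quad(1\le j\le p),\qquad h=t_p,\qquad k=\lfloor\rho^{\theta/d}\rfloor.
\]
The cubes $(t_j/2,t_j)^d$ are disjoint. Divide the $j$th one into $k^d$ equal subcubes, and put a query with noise variance $k^dt_j^{2\nu}$ at each center. Call the resulting design $S$.

The value $F^*(S)$ is the information gain under $\K_{\nu,1}$ of the design with all locations multiplied by $\rho$. Apply Lemma~\ref{lem:local}(b) to that design, with radii $\rho t_j/(4k)\le1$. Since $k^{2\nu+d}\le\rho^{2\nu}$,
\[
F^*(S)\ge\frac{pk^d}2\log\Big(1+\frac{c_0\rho^{2\nu}}{4^{2\nu}k^{2\nu+d}}\Big)\ge c\,p\,\rho^\theta.
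\]
Set $t_x=t_j$ for the queries in the $j$th cube, so that $\sum_xt_x^{2\nu}/\sigma^2(x)=p$. Splitting changes neither this sum nor $F^*(S)$. After enough splitting, Lemma~\ref{lem:under} applies with $n=1$ and gives $F^*(G)\le C(p+\log\rho)$. The loss is therefore at least $c'p\rho^\theta/(p+\log\rho)$. For integer $\nu$ this is the claim. Otherwise let $p\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Abbreviate the two objectives to $F_\nu$ and $F_\mu$.

\emph{Upper bounds.} Every feasible set has $N(S)\le\bar N:=B/\sigma^2_{\min}$, and $z/\log(1+z)$ is increasing. By Theorem~\ref{thm:interp} and \eqref{eq:basic}, every feasible set satisfies
\[
F_\mu(S)\le CF_\nu(S),\qquad F_\nu(S)\le C\kappa F_\mu(S),\qquad \kappa=\Big(\frac{2\bar N}{\log(1+\bar N)}\Big)^\gamma.
\]
In either case, apply one of these inequalities to $O$ and the other to $G$. Together with $F_\Phi(O)\le2F_\Phi(G)$, this bounds the loss by $2C^2\kappa$.

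\emph{Lower bound in (i).} Let
\[
u=(\log B/B)^{1/(2\mu)},\qquad p=\lceil d^{-1}\log_2\log B\rceil,\qquad t=2^pu.
\]
For large $B$ we have $t\le1$ and $Bt^{2\nu}\ge1$. By \eqref{eq:packing}, the cube $[0,t]^d$ contains a design $S$ of at most $B$ queries with noise variance $\sigma^2_{\min}$ and
\[
F_\nu(S)\ge c(Bt^{2\nu})^\beta\ge c\,B^\beta(\log B)^{1-\beta}\Big(\frac{\log B}B\Big)^{\beta\nu/\mu}=c\,\Big(\frac B{\log B}\Big)^\gamma\log B.
\]

We next show that $F_\mu(S)\le C\log B$. This is a case of the local bound of \citet{wang}, and we include a direct proof. For each level $j=0,\dots,p$, divide $[0,t]^d$ into $2^{jd}$ cubes of side $h_j=t2^{-j}$. In each cube place auxiliary queries at the translates of $h_ja_1,\dots,h_ja_q$, with noise variance $h_j^{2\mu}$. Here the $a_i$ come from Lemma~\ref{lem:local} for $\K^*$.

Once level $j$ has been observed, part (a) of that lemma and stationarity bound the true posterior variance by $2C_0h_j^{2\mu}$ throughout $[0,t]^d$. Observe the levels in order, and then $S$. Level $0$ contributes at most $\frac q2\log(1+t^{-2\mu})\le C\log B$. Each later auxiliary query contributes at most $\frac12\log(1+2C_04^\mu)$, and there are at most $2q2^{pd}\le C\log B$ of them. Finally, $S$ contributes at most $C_0Bu^{2\mu}/\sigma^2_{\min}\le C\log B$. Monotonicity gives the claimed bound on $F_\mu(S)$.

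Lemma~\ref{lem:over} with $S'=\emptyset$ now gives $L_B\ge F_\nu(S)/F_\mu(S)\ge c'(B/\log B)^\gamma$.

\emph{Lower bound in (ii).} Take $q,C_0$ from Lemma~\ref{lem:local} for $\Phi$, whose smoothness is now $\mu$. Let $n=\lfloor B/(q+1)\rfloor$ and $h=(\sigma^2_{\min}/n)^{1/(2\mu)}$. For large $B$ we have $h\le1$ and $nh^{2\nu}\ge1$. By \eqref{eq:packing}, the cube $[0,h]^d$ contains a design $S$ of at most $n$ queries with noise variance $2C_0\sigma^2_{\min}=2C_0nh^{2\mu}$ and
\[
F^*(S)\ge c(nh^{2\nu})^\beta\ge c'B^\gamma.
\]
Apply Lemma~\ref{lem:under} with smoothness $\mu$ and all $t_x=h$. The budget is at most $(q+1)n\le B$. The noise variances are $\sigma^2_{\min}$, $2C_0\sigma^2_{\min}$ and $n/5$, all of which respect the floor for large $B$. The lemma gives
\[
F^*(G)\le\frac q2\log(1+n/\sigma^2_{\min})+\frac52\le C\log B,
\]
so the loss is at least a constant times $B^\gamma/\log B$.
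\end{proof}

\end{document}
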